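\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pd}{p_{data}}
\newcommand{\pt}{\widetilde{p}_{data}}

\title{\textbf{A Short Proof of the Convergence Rate of the\\
Latent Schr\"odinger Bridge Diffusion Model}}
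\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Kang, Lin, Liu and Zuo gave an end-to-end bound, in the second-order
Wasserstein distance, for a diffusion model that runs in the latent space of a
pre-trained encoder-decoder. We give a short proof of their theorem for the same
estimator and the same network classes. One explicit formula approximates the
score at every noise level. De Bruijn's identity controls both the approximation
error and the discretization error, so no stochastic calculus is needed. One
elementary inequality controls all three statistical errors. The proof also
dispenses with the boundary smoothness assumption, doubles the exponent of the
pre-training sample size, and replaces an invalid comparison between Wasserstein
and total variation distances in the original argument.

\vspace{0.5cm}\noindent{\bf KEY WORDS}: Diffusion models, Encoder-decoder,
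De Bruijn's identity, ReLU networks, Wasserstein distance.
\end{abstract}

\section{Introduction}

A diffusion model learns the score functions of noisy versions of the data and
uses them to remove the noise step by step \cite{Song21}. In practice this is
often done after a separately trained encoder has compressed the data
\cite{Rom22}. Building on the Schr\"odinger bridge sampler of \cite{Wang21},
Jiao et al.\ \cite{JKLLZ} analyzed this whole pipeline. Suppose that the data
lie in $\RR^d$, that the latent density on $[-1,1]^{d^*}$ is $\beta$-H\"older,
and that there are $n$ target samples and $\cM$ pre-training samples. Their main
result \cite[Theorem 4.9]{JKLLZ} bounds the expected $W_2$ distance between the
generated law and the target by
\begin{equation}\label{eq:original}
\widetilde{\mathcal O}\Big(n^{-\frac{\beta}{d^*+2\beta}}+\epsilon_{\pd,\pt}
+\cM^{-\frac1{2(d+2)}}+\delta_0^{1/2}\Big),
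\end{equation}
where $\epsilon_{\pd,\pt}$ measures distribution shift and $\delta_0$ is the
compression error.

The proof in \cite{JKLLZ} is long. It approximates the score separately at small
and large noise, and separately inside and outside the cube. It rests on
pointwise estimates for the smoothed density, the score, and the derivatives of
the score in space and time. Yet the sampler is affected only by an average of
the score error over space and time. This suggests a question:

\medskip
{\it Can \eqref{eq:original} be proved with a single construction for all noise
levels, and without a regularity theory for the true score?}
\medskip

We show that it can. The argument has the following features.
\begin{itemize}
\item We replace the latent density by a piecewise polynomial, whose Gaussian
smoothing $r_t$ is explicit. The function $\nabla r_t/(r_t+\eta)$ approximates
the score on the whole time interval and has the size that the network class
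requires. It is a formula of bounded depth in a few scalar operations, so it
converts directly into a ReLU network.
\item One exponential inequality, with a three-line proof, handles the
pre-training sample, the target sample and the Monte Carlo sample. The sampler
is analyzed by writing down the likelihood ratio of two finite sequences.
\item We obtain \eqref{eq:original} with $\cM^{-1/(d+2)}$ in place of
$\cM^{-1/(2(d+2))}$, under fewer assumptions (Theorem \ref{thm:main}). No lemma
of \cite{JKLLZ}, and no result about diffusion models, is assumed. Beyond
textbook facts we use only Propositions \ref{prop:nn} and \ref{prop:liu}.
\end{itemize}

\subsection{Related work}

Oko, Akiyama and Suzuki \cite{OAS23} obtained nearly minimax rates for ReLU score
estimators by diffusing a spline approximation of the density, and
\cite{Fu24} used local Taylor polynomials instead. The proof in \cite{JKLLZ}
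follows these papers. St\'ephanovitch, Aamari and Levrard \cite{SAL25} gave a
concise analysis in $W_1$. It concerns tanh networks and a different class of
densities, and it imports a regularity theory for the score.

The closest work is that of Gao and Jiao \cite{GJ26}, who prove the total
variation rate for H\"older densities of order $\beta>2$ on a cube, with no extra
smoothness at the boundary. Their Proposition 3.1 compares the true denoiser
with that of a piecewise polynomial density through relative entropy, and they
approximate the latter using truncated Gaussian moments. Both ideas appear in
Appendix \ref{app:approx}, and we claim neither as new. They use these ideas at
small noise only, and combine them with a second network for larger noise, built
from a theorem on joint analyticity of the denoiser. For the present problem we
need neither that theorem, nor the second network, nor the gluing. On a grid of
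width $1/R$ our network has size $\mathcal O(R^{d^*}\log^3R)$, which fits the
class of \cite{JKLLZ} in every dimension; the corresponding logarithmic exponent
in \cite[Theorem 5.2]{GJ26} is $2d^*+5$.

Our other tools also have precedents. The relative form of de Bruijn's identity
is in \cite{Lyu09,Ver10}. Regularizing the denominator of a score, and bounding
a score by the logarithm of the density, come from empirical Bayes theory
\cite{JZ09}. Lemma \ref{lem:disc} is the discrete-time argument of Reeves and
Pfister \cite{RP25}, adapted to the present sampler. Lemma \ref{lem:transport}
is a variant, for truncated laws, of the comparison between $W_2$ and the
Hellinger distance in \cite[Theorem 1.5]{Liu20}. The encoder and decoder are
approximated by McShane's formula \cite{McS34}, and Lemma \ref{lem:finite} is a
standard Bernstein-type argument, as in \cite{Bar91}.

\subsection{Notations}

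We write $\|\cdot\|$ for the Euclidean norm and
$[u]_a^b=\min\{b,\max\{a,u\}\}$ for clipping, applied to vectors coordinatewise.
The image of a law $\mu$ under a map $F$ is $F_\#\mu$, and laws are identified
with their densities. Fix $\sigma>0$, put $\sigma_t=\sigma\sqrt t$, and let
$\gamma_t$ be the density of $\mathcal N(0,\sigma_t^2I_{d^*})$. The letter $Z$
denotes a standard Gaussian vector and $\varphi$ the standard Gaussian density
on $\RR$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ may depend on the
dimensions and on the fixed parameters of the method and the assumptions, but
not on $n$, $\cM$, $\delta_0$ or $\epsilon_{\pd,\pt}$. Our time $t$ is the noise
level, which is $1-t$ in the sampler of \cite{JKLLZ}.

\subsection{Outlines}

Section \ref{sec:prel} collects background, and Section \ref{sec:method} recalls
the estimator. Section \ref{sec:theory} states the error bounds, ending with the
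main theorem. Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

\textbf{Gaussian Smoothing:}
Let $X$ have a compactly supported density $q_0$, let $W$ be an independent
Brownian motion, and put $Y_t=X+\sigma W_t$. Then $Y_t$ has density
$q_t=q_0*\gamma_t$. Define the score $s^*(t,x)=\nabla\log q_t(x)$ and the Fisher
information $I(t)=\E\|s^*(t,Y_t)\|^2$. The following classical facts are proved
in Appendix \ref{app:aux}.

\begin{proposition}[Tweedie, de Bruijn]\label{prop:heat}
For $0\le t'<t$,
\begin{equation}\label{eq:tweedie}
\E[Y_{t'}-Y_t\mid Y_t]=\sigma^2(t-t')\,s^*(t,Y_t).
\end{equation}
The function $I$ is nonincreasing, and $I(t)\le d^*/\sigma_t^2$. If $r_0$ is
another compactly supported density and $r_t=r_0*\gamma_t$, then for $t>0$,
\begin{equation}\label{eq:debruijn}
\frac{d}{dt}\int q_t\log q_t=-\frac{\sigma^2}2I(t),\qquad
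\frac{d}{dt}\KL(q_t\|r_t)=-\frac{\sigma^2}2\int\|\nabla\log q_t-\nabla\log r_t\|^2q_t .
\end{equation}
\end{proposition}

\begin{definition}[ReLU FNNs]
The class $\NN(L,M,J,\kappa)$ consists of compositions of at most $L$ affine
maps, with the coordinatewise map $u\mapsto u_+$ between consecutive ones. The
width is at most $M$, at most $J$ parameters are nonzero, and all parameters lie
in $[-\kappa,\kappa]$. We call $J$ the size.
\end{definition}

Networks of bounded size compute the identity $u=u_+-(-u)_+$, the absolute
value, the minimum of two numbers, and clipping. Sizes add, up to a constant
factor, when networks are composed or are run in parallel after padding with
identity layers.

\begin{proposition}\label{prop:nn}
Let $0<\delta<1$.
\begin{itemize}
\item[(a)] {\rm(\cite[Proposition 3]{Yar17}, \cite[Lemma A.2]{SH20})} A network
with bounded width, bounded weights and depth $\mathcal O(\log(2/\delta))$
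approximates $(u,v)\mapsto uv$ within $\delta$ on $[-1,1]^2$.
\item[(b)] {\rm(\cite[Lemma 3]{Suz19}, after rescaling)} Let $B,\kappa\ge1$. In
the supremum norm over $\|x\|_\infty\le B$, every subclass of
$\NN(L,M,J,\kappa)$ has a $\delta$-net, consisting of its own members, with
log-cardinality $\mathcal O(JL\log(2LM\kappa B/\delta))$.
\end{itemize}
\end{proposition}

\begin{definition}[Distances]
$W_2^2(\mu,\nu)$ is the infimum of $\E\|U-V\|^2$ over $U\sim\mu$, $V\sim\nu$.
For densities, $\Hel^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$,
$\KL(\mu\|\nu)=\int\mu\log(\mu/\nu)$ and $\chi^2(\mu\|\nu)=\int(\mu-\nu)^2/\nu$.
\end{definition}

Recall that $\Hel^2\le\KL\le\chi^2$, and that none of the three increases when
one Markov kernel is applied to both arguments.

\begin{proposition}[{\cite[Theorem 1.1]{Liu20}}]\label{prop:liu}
Let $\nu$ be a positive $C^1$ density on $\RR^{d^*}$ with finite second moment.
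Suppose it satisfies the Poincar\'e inequality
$\mathrm{Var}_\nu(g)\le C_P\int\|\nabla g\|^2d\nu$ for all smooth $g$. Then
$W_2^2(f\nu,\nu)\le2C_P\mathrm{Var}_\nu(f)$ for every probability measure $f\nu$.
\end{proposition}

\begin{definition}[H\"older class]
A function is $\beta$-H\"older with constant $R_0$ if its derivatives of order
at most $\lfloor\beta\rfloor$ are bounded by $R_0$, and each derivative $g$ of
order $\lfloor\beta\rfloor$ satisfies
$|g(x)-g(y)|\le R_0\|x-y\|^{\beta-\lfloor\beta\rfloor}$.
\end{definition}

\section{Method}\label{sec:method}

We recall the method of \cite{JKLLZ}. As there, the network classes are
specified up to constants, which we take to be fixed and sufficiently large. The
three training samples are independent, and minimizers are chosen measurably.

\subsection{Pre-training}

Let $\cY$ be an i.i.d.\ sample of size $\cM\ge2$ from a law $\pt$ on $\RR^d$, and
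let $d^*<d$. The reconstruction loss of an encoder $E:\RR^d\to\RR^{d^*}$ and a
decoder $D:\RR^{d^*}\to\RR^d$ is
$$
\cH(E,D)=\E_{y\sim\pt}\|D(E(y))-y\|^2 .
$$
Put $\epsilon=\cM^{-1/(d+2)}$. The encoder class $\mathcal E_0$ consists of the
networks with
$$
L=\mathcal O(\log\cM),\quad M=\mathcal O(\epsilon^{-d}),\quad
J=\mathcal O(\epsilon^{-d}\log\cM),\quad\kappa=\mathcal O(1)
$$
that are bounded by a constant and have $10d\,\xi_E$-Lipschitz coordinates. The
decoder class $\mathcal D_0$ is defined likewise, with $d^*,\xi_D$ in place of
$d,\xi_E$. Here $\xi_E,\xi_D$ are the constants of Assumption
\ref{ass:compress}. The pair $(\widehat E,\widehat D)$ minimizes the empirical
version $\widehat\cH$ of $\cH$ over $\mathcal E_0\times\mathcal D_0$.

The boundedness and Lipschitz constraints are written on cubes in \cite{JKLLZ},
but its proof also applies the Lipschitz bounds outside the cubes. We therefore
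read the constraints as holding on the whole space. A network that satisfies
them on the cube does so everywhere once its input is clipped to the cube.

\subsection{Latent Diffusion Modeling}

Given $\cY$, let $p=\widehat E_\#\pd$ be the latent target law. Encoding $n\ge2$
independent observations from $\pd$ gives an i.i.d.\ sample $X_1,\dots,X_n$ from
$p$. From now on we use the notation of Section \ref{sec:prel} with $q_0=p$. Set
\begin{equation}\label{eq:params}
R=\lfloor n^{\frac1{d^*+2\beta}}\rfloor+1,\qquad
\tau=R^{-2\beta}\asymp n^{-\frac{2\beta}{d^*+2\beta}},\qquad
\text{so that}\quad R^{d^*}\asymp n\tau .
\end{equation}
The stopping time of \cite{JKLLZ} is $T=1-\tau$.

\medskip\noindent\textbf{Score Matching.}
The class $\cC$ consists of the networks $s(t,x)$ on $[\tau,1]\times\RR^{d^*}$
with
$$
L=\mathcal O(\log^4R),\quad M=\mathcal O(R^{d^*}\log^7R),\quad
J=\mathcal O(R^{d^*}\log^9R),\quad\kappa=\exp(\mathcal O(\log^4R))
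$$
that satisfy, with $C_0\asymp\sqrt{\log R}$,
\begin{equation}\label{eq:class}
\|s(t,x)\|\lesssim\frac{\sqrt{\log R}}{\sigma_t},\qquad
s(t,x)=s\big(t,[x]_{-C_0}^{C_0}\big).
\end{equation}
Draw $m$ independent pairs $\omega_j=(t_j,z_j)$ from
$\mathrm U[\tau,1]\otimes\mathcal N(0,I_{d^*})$. The estimator $\widehat s$
minimizes over $\cC$ the denoising loss \cite{Vin11}
$$
\widehat\cL(s)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^mf_s(X_i,\omega_j),\qquad
f_s(x,(t,z))=\Big\|s(t,x+\sigma_tz)+\frac z{\sigma_t}\Big\|^2 .
$$

\noindent\textbf{EM Discretization.}
Take a grid $1=u_0>\dots>u_K=\tau$, with steps $h_i=u_i-u_{i+1}$ and mesh
$h=\max_ih_i$. The Euler--Maruyama scheme for the bridge from $q_1$ to $p$ is
\begin{equation}\label{eq:em}
\widetilde x_{i+1}=\widetilde x_i+\sigma^2h_i\,\widehat s(u_i,\widetilde x_i)
+\sigma\sqrt{h_i}\,Z_i,\qquad 0\le i<K,
\end{equation}
with independent standard Gaussian $Z_i$. The analysis in \cite{JKLLZ} draws
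$\widetilde x_0$ from $q_1$, whereas its algorithm draws it from
$\widehat q_1=n^{-1}\sum_i\gamma_1(\cdot-X_i)$. We allow both choices. Let
$\widetilde\pi$ be the law of $\widetilde x_K$ given the training samples. Fix a
truncation level $\Lambda>1$ and put
$\Theta(x)=x\mathbf 1\{\|x\|_\infty\le\Lambda\}$ and
$\widetilde\pi^\Lambda=\Theta_\#\widetilde\pi$. The generated law is
$\widehat D_\#\widetilde\pi^\Lambda$.

\section{Theoretical Analysis}\label{sec:theory}

We bound the pre-training error and the latent error in turn, and then combine
them.

\subsection{Error Bounds in Pre-training}

\begin{assumption}[Bounded Support]\label{ass:support}
$\pt([-1,1]^d)=1$.
\end{assumption}

\begin{assumption}[Compressibility]\label{ass:compress}
There are a $\xi_E$-Lipschitz map $E^*:[-1,1]^d\to[-1,1]^{d^*}$ and a
$\xi_D$-Lipschitz map $D^*:[-1,1]^{d^*}\to\RR^d$ with $\cH(E^*,D^*)\le\delta_0$.
\end{assumption}

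\begin{theorem}\label{thm:pre}
Under Assumptions \ref{ass:support} and \ref{ass:compress},
$\E\,\cH(\widehat E,\widehat D)\lesssim\delta_0+\cM^{-\frac2{d+2}}\log^3\cM$.
\end{theorem}

\subsection{Error Bounds in Latent Diffusion Modeling}

\begin{assumption}[Bounded H\"older Density]\label{ass:density}
There are constants $C_l,C_u,\beta,R_0>0$ such that, almost surely, $p$ is a
density supported on $[-1,1]^{d^*}$, and on this cube $C_l\le p\le C_u$ and $p$
is $\beta$-H\"older with constant $R_0$.
\end{assumption}

Throughout this subsection, Assumption \ref{ass:density} is in force and $n$
exceeds a sufficiently large constant. For a vector field $v(t,x)$, define
$$
\|v\|_q^2=\frac1{1-\tau}\int_\tau^1\!\!\int\|v(t,x)\|^2q_t(x)\,dx\,dt .
$$

\begin{lemma}[Approximation Error]\label{lem:approx}
Given $\cY$, there is $s_0\in\cC$ with $\|s_0-s^*\|_q^2\lesssim\tau$. It can be
taken with depth $\mathcal O(\log^2R)$, width and size
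$\mathcal O(R^{d^*}\log^3R)$, and weights $R^{\mathcal O(1)}$.
\end{lemma}

\begin{theorem}[Error Bound for Score Estimation]\label{thm:score}
If $m\gtrsim n\tau^{-2}$, then $\E\|\widehat s-s^*\|_q^2\lesssim\tau\log^{19}n$.
\end{theorem}

The next two lemmas pass from the score to the sampler, and from there to $W_2$.
Write $e_s(t)=\int\|s(t,\cdot)-s^*(t,\cdot)\|^2q_t$.

\begin{lemma}[Discretization Error]\label{lem:disc}
Let $\pi_s$ be the terminal law of \eqref{eq:em}, started from $q_1$ and run with
a fixed $s\in\cC$ in place of $\widehat s$. Then
$$
\KL(q_\tau\|\pi_s)\le\frac{\sigma^2}2\sum_{i<K}h_ie_s(u_i)+\frac{d^*h}{2\tau}.
$$
\end{lemma}

\begin{lemma}[Transport]\label{lem:transport}
Every density $\mu$ on $\RR^{d^*}$ satisfies
$W_2^2(\Theta_\#\mu,p)\lesssim\Hel^2(\mu,q_\tau)+\tau$.
\end{lemma}

\begin{remark}
At this point \cite[Appendix D.2]{JKLLZ} uses $W_2\lesssim\mathrm{TV}$ for laws on
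a bounded set. That inequality is false: moving mass $a$ from a point mass to a
point at distance one gives $\mathrm{TV}=a$ and $W_2=\sqrt a$. The valid bound
$W_2\lesssim\sqrt{\mathrm{TV}}$ would halve the exponent of $n$. Lemma
\ref{lem:transport} recovers the full exponent by using the lower bound on $p$.
\end{remark}

By \eqref{eq:tweedie}, $\|s^*(t,x)\|\le(\|x\|+\sqrt{d^*})/\sigma_t^2$. Dominated
convergence then shows that $e(t)=\E\,e_{\widehat s}(t)$ is continuous on
$[\tau,1]$. Hence there is $\Delta_n>0$ such that every grid with $h\le\Delta_n$
satisfies
\begin{equation}\label{eq:riemann}
\sum_{i<K}h_ie(u_i)\le\int_\tau^1e(t)\,dt+n^{-\frac{2\beta}{d^*+2\beta}}\log^{19}n .
\end{equation}
This is the threshold $\Delta_n$ of \cite[Section 4.2.1]{JKLLZ}. We require
\begin{equation}\label{eq:tuning}
m\gtrsim n\tau^{-2},\qquad h\le\Delta_n,\qquad h\lesssim\tau^2 .
\end{equation}
The choices in \cite{JKLLZ}, namely $m\asymp n\tau^{-3}$, $h\le\Delta_n$ and
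$h\lesssim\tau^3$, satisfy \eqref{eq:tuning}.

\begin{theorem}\label{thm:latent}
Under \eqref{eq:tuning}, for either initial law,
$\E\,W_2^2(\widetilde\pi^\Lambda,p)\lesssim\tau\log^{19}n$.
\end{theorem}

\subsection{Main Result}

\begin{assumption}[Distribution Shift]\label{ass:shift}
$W_2(\pd,\pt)\le\epsilon_{\pd,\pt}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:support}--\ref{ass:shift} and \eqref{eq:tuning} hold.
Then, for either initial law,
$$
\E\,W_2\big(\widehat D_\#\widetilde\pi^\Lambda,\pd\big)\lesssim
n^{-\frac\beta{d^*+2\beta}}\log^{\frac{19}2}n+\epsilon_{\pd,\pt}
+\cM^{-\frac1{d+2}}\log^{\frac32}\cM+\delta_0^{1/2}.
$$
If $\cM\ge n^{\frac{\beta(d+2)}{d^*+2\beta}}$, the third term can be omitted.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains both assertions of \cite[Theorem 4.9]{JKLLZ}: the
bound \eqref{eq:original}, and the removal of its third term when
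$\cM>n^{2\beta(d+2)/(d^*+2\beta)}$. That theorem assumes in addition that $p$ is
$C^\infty$ near the boundary of the cube and that $(E^*,D^*)$ is a $C^1$
minimizer of $\cH$. Neither assumption is used here.
\end{remark}

\section{Conclusion}\label{sec:con}

The end-to-end bound of \cite{JKLLZ} follows from one explicit approximation of
the score, de Bruijn's identity, an exponential inequality and a transport
inequality. We have not optimized the logarithmic factor, which mostly reflects
the size of the prescribed class $\cC$. Nor do we claim that the rate is minimax
in $W_2$: other estimators converge faster for smooth densities that are bounded
below \cite{NWB22}. Our argument does not decide whether the present estimator
does so too.

\section*{Appendix}
\appendix

The proofs follow the order of Section \ref{sec:theory}. They use two general
lemmas, proved in Appendix \ref{app:aux}: the exponential inequality (Lemma
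\ref{lem:finite}) and the conversion of formulas into networks (Lemma
\ref{lem:formula}).

\section{Pre-training}

\begin{proof}[Proof of Theorem \ref{thm:pre}]
\textbf{Approximation.} Let $f:[-1,1]^k\to\RR$ be $\xi$-Lipschitz, and let $G$ be
a grid in the cube with spacing at most $\epsilon$ and
$\mathcal O(\epsilon^{-k})$ points. Put
$$
f_\epsilon(y)=\min_{v\in G}\big\{f(v)+\xi\,\|[y]_{-1}^1-v\|_1\big\}.
$$
On the cube, $f\le f_\epsilon\le f+2k\xi\epsilon$. On $\RR^k$, the function
$f_\epsilon$ is bounded and $\sqrt k\,\xi$-Lipschitz. A binary tree of minima
computes it exactly, with depth $\mathcal O(\log\cM)$, width and size
$\mathcal O(\epsilon^{-k})$, and bounded weights. Applying this to the
coordinates of $E^*$ and $D^*$ gives $E_\epsilon\in\mathcal E_0$ and
$D_\epsilon\in\mathcal D_0$. On $[-1,1]^d$,
$$
\|D_\epsilon\circ E_\epsilon-D^*\circ E^*\|
\le\mathrm{Lip}(D_\epsilon)\|E_\epsilon-E^*\|+\|(D_\epsilon-D^*)\circ E^*\|
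\lesssim\epsilon .
$$
Hence $\E\,\widehat\cH(\widehat E,\widehat D)\le\cH(E_\epsilon,D_\epsilon)
\lesssim\delta_0+\epsilon^2$.

\textbf{Estimation.} Take $\cM^{-1}$-nets of $\mathcal E_0$ on $[-1,1]^d$ and of
$\mathcal D_0$ on a cube containing the ranges of all encoders. Since the
decoders are uniformly bounded and Lipschitz, these give an
$\mathcal O(\cM^{-1})$-net $\mathcal G$ of the losses
$y\mapsto\|D(E(y))-y\|^2$ on $[-1,1]^d$. By Proposition \ref{prop:nn}(b),
$\log|\mathcal G|\lesssim\epsilon^{-d}\log^3\cM$. The losses take values in
$[0,B]$ with $B=\mathcal O(1)$, so $g^2\le Bg$ for $g\in\mathcal G$. Apply Lemma
\ref{lem:finite} with $\lambda=1/(2B)$ to the member of $\mathcal G$ nearest to
the loss of $(\widehat E,\widehat D)$. It gives
$$
\tfrac12\,\E\,\cH(\widehat E,\widehat D)\le\E\,\widehat\cH(\widehat E,\widehat D)
+\mathcal O\big(\epsilon^{-d}\cM^{-1}\log^3\cM\big).
$$
Since $\epsilon^{-d}\cM^{-1}=\epsilon^2=\cM^{-2/(d+2)}$, the theorem follows.
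\end{proof}

\section{Approximation Error}\label{app:approx}

We prove Lemma \ref{lem:approx} by three replacements. Each costs
$\mathcal O(\tau)$ in $\|\cdot\|_q^2$.

\subsection{Replacing the density}

Cut $[-1,1]^{d^*}$ into $R^{d^*}$ equal cubes. On each cell, replace $p$ by its
Taylor polynomial of degree $\lfloor\beta\rfloor$ at the center. The error is
$\mathcal O(R^{-\beta})$. After normalization, and for large $R$, we obtain a
piecewise polynomial density $r_0$, supported on $[-1,1]^{d^*}$, with bounded
coefficients and with
$$
|r_0-p|\lesssim R^{-\beta},\qquad p/2\le r_0\le2p .
$$
Let $r_t=r_0*\gamma_t$. Integrating \eqref{eq:debruijn} over $[\tau,1]$ gives
\begin{equation}\label{eq:step1}
\|\nabla\log r_t-s^*\|_q^2\lesssim\KL(q_\tau\|r_\tau)\le\KL(p\|r_0)
\le\chi^2(p\|r_0)\lesssim\tau .
\end{equation}
We also have, for some $c>0$ and uniformly in $0<t\le1$,
\begin{equation}\label{eq:tail}
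q_t/2\le r_t\le2q_t,\qquad
q_t(x)\le C_u\,\mathbb P\big(\sigma\|Z\|\ge\|x\|-\sqrt{d^*}\big)\lesssim e^{-c\|x\|^2}.
\end{equation}

\subsection{Regularizing the denominator}

Put $\eta=\tau^4$ and
$$
s_\eta(t,x)=\frac{\nabla r_t(x)}{r_t(x)+\eta}.
$$
The numerator and denominator are given by
\begin{equation}\label{eq:rep}
r_t(x)=\E\,r_0(x+\sigma_tZ),\qquad\sigma_t\nabla r_t(x)=\E[Z\,r_0(x+\sigma_tZ)].
\end{equation}
Thus $w=\sigma_t\nabla\log r_t(x)$ is the mean of $Z$ after reweighting by
$r_0(x+\sigma_tZ)/r_t(x)$. Jensen's inequality gives
$e^{\|w\|^2/4}\le C_1/r_t(x)$, where $C_1=2C_u\E e^{\|Z\|^2/4}<\infty$. Hence
$\|w\|^2\le4\log(C_1/r_t)\le4\log(C_1/\eta)+4\eta/r_t$, and
\begin{equation}\label{eq:envelope}
\sigma_t^2\|s_\eta\|^2=\Big(\frac{r_t}{r_t+\eta}\Big)^2\|w\|^2
\le4\log\frac{C_1}\eta+1\lesssim\log R .
\end{equation}
Since $(\eta/(r_t+\eta))^2\le(\eta/r_t)^{1/2}$, we also have, for $t\ge\tau$,
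$$
q_t\|s_\eta-\nabla\log r_t\|^2
\le\frac{2r_t\|w\|^2}{\sigma_t^2}\Big(\frac\eta{r_t}\Big)^{1/2}
\lesssim\tau\,r_t^{1/2}\log\frac{C_1}{r_t}\lesssim\tau\,r_t^{1/4}.
$$
By \eqref{eq:tail}, $\int r_t^{1/4}\lesssim1$. Therefore
\begin{equation}\label{eq:step2}
\|s_\eta-\nabla\log r_t\|_q^2\lesssim\tau .
\end{equation}

\subsection{Replacing the formula by a network}

Let $\Psi_j(u)=\int_0^uz^j\varphi(z)\,dz$. Expand \eqref{eq:rep} over cells and
monomials. Each term is a bounded coefficient times a product of $d^*$
one-dimensional integrals of the form
$$
\int_{(a-x_i)/\sigma_t}^{(b-x_i)/\sigma_t}(x_i+\sigma_tz)^kz^l\varphi(z)\,dz
=\sum_{j=0}^k\binom kjx_i^{k-j}\sigma_t^j
\Big[\Psi_{j+l}\Big(\frac{b-x_i}{\sigma_t}\Big)-\Psi_{j+l}\Big(\frac{a-x_i}{\sigma_t}\Big)\Big],
$$
where $[a,b]$ is a side of the cell, $k\le\lfloor\beta\rfloor$ and $l\in\{0,1\}$.
Moreover $\sigma_t^{-1}=\sigma^{-1}t^{-1/2}$, $\sigma_t=\sigma t\cdot t^{-1/2}$
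and $(r_t+\eta)^{-1}=((r_t+\eta)^{-1/2})^2$. So each coordinate of $s_\eta$ is a
formula of bounded depth and length $\mathcal O(R^{d^*})$, in the sense of Lemma
\ref{lem:formula}. On $\Omega=[\tau,1]\times[-C_0,C_0]^{d^*}$, all its subformulas
are bounded by $R^{\mathcal O(1)}$, and the arguments $t$ and $r_t+\eta$ of the
inverse square roots are at least $\tau^4$.

Lemma \ref{lem:formula} gives a network within $\tau$ of $s_\eta$ on $\Omega$,
with the depth, width, size and weights stated in Lemma \ref{lem:approx}. Let
$s_0$ be this network with its input $x$ clipped to $[-C_0,C_0]^{d^*}$. By
\eqref{eq:envelope} it satisfies \eqref{eq:class}, so $s_0\in\cC$. As $C_0$ is a
large multiple of $\sqrt{\log R}$, \eqref{eq:tail} shows that $q_t$ has mass at
most $\tau^3$ outside $[-C_0,C_0]^{d^*}$. Consequently
$$
\|s_0-s_\eta\|_q^2\lesssim\tau^2+\frac{\log R}\tau\,\tau^3\lesssim\tau .
$$
Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves Lemma
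\ref{lem:approx}.\qed

\section{Statistical Error}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Condition on $\cY$. Put $\ell_s(x)=\E_\omega f_s(x,\omega)$, and
$$
\overline\cL(s)=\frac1n\sum_i\ell_s(X_i),\qquad\cL(s)=\int\ell_s\,p,\qquad
\rho(s)=\|s-s^*\|_q^2 .
$$
By \eqref{eq:tweedie} with $t'=0$, the score is the conditional mean of
$-Z/\sigma_t$ given $X+\sigma_tZ$. Hence $\cL(s)-\rho(s)$ does not depend on $s$.
For $s\in\cC$, \eqref{eq:class} gives $0\le f_s\lesssim(\log R+\|z\|^2)/t$, and so
$0\le\ell_s\le B$ with $B\asymp\log^2R$.

By \eqref{eq:class}, Proposition \ref{prop:nn}(b) and \eqref{eq:params}, the class
$\cC$ has a $\tau$-net $\cC'\subset\cC$, in the supremum norm on
$[\tau,1]\times\RR^{d^*}$, with
$$
\log|\cC'|\lesssim R^{d^*}\log^{17}R\lesssim n\tau\log^{17}n .
$$
Let $\bar s\in\cC'$ be nearest to $\widehat s$. Then
$|f_{\bar s}-f_{\widehat s}|\lesssim\tau(\sqrt{\log R}+\|z\|)/\sqrt t$. Since
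$\widehat\cL(\widehat s)\le\widehat\cL(s_0)$, with $s_0$ from Lemma
\ref{lem:approx},
\begin{equation}\label{eq:erm}
\E\,\widehat\cL(\bar s)-\cL(s_0)\lesssim\tau\log n .
\end{equation}

\textbf{Monte Carlo sample.} Given $X_1,\dots,X_n$, the functions
$\omega\mapsto n^{-1}\sum_if_s(X_i,\omega)$, $s\in\cC'$, are nonnegative and have
second moments $\mathcal O(\tau^{-1}\log^2R)$. Lemma \ref{lem:finite} with
$\lambda=\tau^2$ gives
\begin{equation}\label{eq:mc}
\E\big[\overline\cL(\bar s)-\widehat\cL(\bar s)\big]
\lesssim\tau\log^2R+\frac{\log|\cC'|}{\tau^2m}\lesssim\tau\log^{17}n .
\end{equation}

\textbf{Target sample.} Let $g_s=\ell_s-\ell_{s_0}$. Then $|g_s|\le B$ and
$\int g_s\,p=\rho(s)-\rho(s_0)$. Factoring the difference of squares and using
Cauchy--Schwarz, we get
$g_s(x)^2\le4B\,\E_\omega\|(s-s_0)(t,x+\sigma_tz)\|^2$. Thus
$$
\int g_s^2\,p\le4B\|s-s_0\|_q^2\le8B\big(\rho(s)+\rho(s_0)\big).
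$$
Lemma \ref{lem:finite} for $\{g_s:s\in\cC'\}$, with $\lambda=1/(16B)$, gives
$$
\tfrac12\,\E\rho(\bar s)\le\tfrac32\,\rho(s_0)+\E\,\overline\cL(\bar s)-\cL(s_0)
+\frac{16B\log|\cC'|}n\lesssim\tau\log^{19}n,
$$
by Lemma \ref{lem:approx}, \eqref{eq:erm} and \eqref{eq:mc}. Finally,
$\rho(\widehat s)\le2\rho(\bar s)+2\tau^2$.
\end{proof}

\section{Bound on the Latent Wasserstein Error}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
The sequence $(Y_{u_0},\dots,Y_{u_K})$ and the Euler chain have the joint
densities
$$
q_\tau(y_K)\prod_{i<K}\gamma_{h_i}(y_{i+1}-y_i)\qquad\text{and}\qquad
q_1(y_0)\prod_{i<K}\gamma_{h_i}\big(y_{i+1}-y_i-\sigma^2h_is(u_i,y_i)\big).
$$
The logarithm of their ratio is
$$
\log q_\tau(y_K)-\log q_1(y_0)+\sum_{i<K}\Big(\frac{\sigma^2h_i}2\|s(u_i,y_i)\|^2
-\langle y_{i+1}-y_i,s(u_i,y_i)\rangle\Big).
$$
Take the expectation under the first law. By \eqref{eq:debruijn}, the first two
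terms contribute $\frac{\sigma^2}2\int_\tau^1I$. By \eqref{eq:tweedie}, the $i$th
summand contributes $\frac{\sigma^2}2h_i(e_s(u_i)-I(u_i))$. Passing to the last
coordinate does not increase relative entropy, so
$$
\KL(q_\tau\|\pi_s)\le\frac{\sigma^2}2\Big(\sum_{i<K}h_ie_s(u_i)
+\int_\tau^1I-\sum_{i<K}h_iI(u_i)\Big).
$$
As $I$ is nonincreasing, the last two terms in the bracket total at most
$h\sum_i(I(u_{i+1})-I(u_i))\le hI(\tau)\le d^*h/(\sigma^2\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
Let $\nu=q_\tau$. It satisfies a Poincar\'e inequality with constant
$\mathcal O(1)$. Indeed, the uniform law on the cube and the standard Gaussian
law do, passing from the uniform law to $p$ costs a factor $C_u/C_l$, and the
inequality is stable under products and under the Lipschitz map
$(x,z)\mapsto x+\sigma_\tau z$; see \cite[Chapter 4]{BGL14}.

Write $\mu=f\nu$. We cut $f$ off at height $4$ and redistribute the excess:
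$$
a=\int(f-4)_+\,d\nu\le1,\qquad\nu'=(\min\{f,4\}+a)\,\nu\le5\nu .
$$
Pointwise, $(\min\{f,4\}-1)^2+(f-4)_+\le9(\sqrt f-1)^2$. For $f\le4$ this holds
because $\sqrt f+1\le3$, and for $f\ge4$ it reads
$(4\sqrt f-1)(\sqrt f-2)\ge0$. Integrating, and using Proposition
\ref{prop:liu}, we obtain
$$
a+W_2^2(\nu',\nu)\lesssim\Hel^2(\mu,\nu).
$$
The laws $\mu$ and $\nu'$ share mass $1-a$, and $\Theta$ is bounded, so
$W_2^2(\Theta_\#\mu,\Theta_\#\nu')\lesssim a$. If $\|Y_\tau\|_\infty>\Lambda$, then
$\|Y_\tau-X\|\ge\Lambda-1$, and so
$\|Y_\tau\|\le\sqrt{d^*}+\|Y_\tau-X\|\lesssim\|Y_\tau-X\|$. Hence
$$
W_2^2(\Theta_\#\nu',\nu')+W_2^2(\nu,p)
\le5\,\E\big[\|Y_\tau\|^2\mathbf 1\{\|Y_\tau\|_\infty>\Lambda\}\big]
+\E\|Y_\tau-X\|^2\lesssim\tau .
$$
The triangle inequality along $\Theta_\#\mu,\ \Theta_\#\nu',\ \nu',\ \nu,\ p$
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
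Apply Lemma \ref{lem:disc} given the training samples, and take expectations. By
\eqref{eq:riemann}, \eqref{eq:tuning} and Theorem \ref{thm:score},
$$
\E\,\Hel^2(\pi_{\widehat s},q_\tau)\lesssim\tau\log^{19}n .
$$
If the chain starts from $q_1$, then $\widetilde\pi=\pi_{\widehat s}$. If it starts
from $\widehat q_1$, then $\widetilde\pi$ and $\pi_{\widehat s}$ are images of
$\widehat q_1$ and $q_1$ under the same kernel, so
$\Hel^2(\widetilde\pi,\pi_{\widehat s})\le\chi^2(\widehat q_1\|q_1)$. Given $\cY$,
Jensen's inequality gives $1/q_1(y)\le\E[1/\gamma_1(y-X_2)]$, and therefore
$$
\E\,\chi^2(\widehat q_1\|q_1)\le\frac1n\,\E\int\frac{\gamma_1(y-X_1)^2}{\gamma_1(y-X_2)}\,dy
=\frac1n\,\E\,e^{\|X_1-X_2\|^2/\sigma^2}\le\frac{e^{4d^*/\sigma^2}}n\lesssim\tau .
$$
In both cases $\E\,\Hel^2(\widetilde\pi,q_\tau)\lesssim\tau\log^{19}n$. The law
$\widetilde\pi$ has a density, so Lemma \ref{lem:transport} applies.
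\end{proof}

\section{Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F=\widehat D\circ\widehat E$, so that $\widehat D_\#p=F_\#\pd$. Both
$\widehat D$ and $F$ have bounded Lipschitz constants. The triangle inequality
along $\widehat D_\#\widetilde\pi^\Lambda,\ F_\#\pd,\ F_\#\pt,\ \pt,\ \pd$ gives
$$
W_2(\widehat D_\#\widetilde\pi^\Lambda,\pd)\lesssim
W_2(\widetilde\pi^\Lambda,p)+\epsilon_{\pd,\pt}+\cH(\widehat E,\widehat D)^{1/2}.
$$
Take expectations, and apply Jensen's inequality and Theorems \ref{thm:pre} and
\ref{thm:latent}. Bounded values of $n$ are covered by the trivial bound
$W_2(\widetilde\pi^\Lambda,p)\lesssim1$. The last assertion holds because
$x^{-1/(d+2)}\log^{3/2}x$ is eventually decreasing.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Gaussian smoothing}

\begin{proof}[Proof of Proposition \ref{prop:heat}]
Differentiate $q_t=q_{t'}*\gamma_{t-t'}$ in $x$. Putting the derivative on the
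second factor gives \eqref{eq:tweedie}. Putting it on the first, for $t'>0$, gives
$s^*(t,Y_t)=\E[s^*(t',Y_{t'})\mid Y_t]$. Jensen's inequality now yields both
claims about $I$.

Both $q_t$ and $r_t$ solve $\partial_tu=\frac{\sigma^2}2\Delta u$. Locally
uniformly in $t>0$, the function $q_t$ and its derivatives have Gaussian decay,
while $\log r_t$ and its derivatives grow at most polynomially. We may therefore
differentiate under the integral and integrate by parts:
\begin{align*}
\frac d{dt}\int q_t\log r_t
&=\frac{\sigma^2}2\int\big(\Delta q_t\,\log r_t+q_t\,\Delta\log r_t+q_t\|\nabla\log r_t\|^2\big)\\
&=\frac{\sigma^2}2\Big(\int\|\nabla\log r_t-\nabla\log q_t\|^2q_t-I(t)\Big).
\end{align*}
The case $r_0=q_0$ is the first identity in \eqref{eq:debruijn}, and subtraction
gives the second.
\end{proof}

\subsection{An exponential inequality}

\begin{lemma}\label{lem:finite}
Let $P_k$ be the empirical measure of $k$ independent draws from $P$, and let
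$\lambda>0$. Let $\mathcal G\subset L^2(P)$ be finite, with $\lambda g\ge-1$ for
all $g\in\mathcal G$. Then every random element $\widehat g$ of $\mathcal G$
satisfies
$$
\E\big[P\widehat g-P_k\widehat g-\lambda P\widehat g^{\,2}\big]
\le\frac{\log|\mathcal G|}{\lambda k}.
$$
\end{lemma}

\begin{proof}
For $u\ge-1$ we have $e^{-u}\le1-u+u^2$, so
$Pe^{-\lambda g}\le\exp(-\lambda Pg+\lambda^2Pg^2)$. Thus
$V_g=\lambda k(Pg-P_kg-\lambda Pg^2)$ satisfies $\E e^{V_g}\le1$. By Jensen's
inequality, $\E V_{\widehat g}\le\log\E\sum_ge^{V_g}\le\log|\mathcal G|$.
\end{proof}

\subsection{Formulas as ReLU networks}

A \emph{formula} is a finite tree whose leaves are input variables or constants.
Its other nodes are affine combinations of any number of arguments, or one of the
operations $uv$, $u^{-1/2}$ and $\Psi_j(u)=\int_0^uz^j\varphi(z)\,dz$ with
$j\le\lfloor\beta\rfloor+1$. Its \emph{length} is the number of nodes.

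\begin{lemma}\label{lem:formula}
Consider a formula of depth $\mathcal O(1)$ whose length $S$ and coefficients are
bounded by $R^{\mathcal O(1)}$. Suppose that on a set $\Omega$ all subformulas are
bounded by $R^{\mathcal O(1)}$ and all arguments of $u^{-1/2}$ are at least
$R^{-\mathcal O(1)}$. Then, for each fixed $A$, a network of depth
$\mathcal O(\log^2R)$, width and size $\mathcal O(S\log^3R)$, and weights
$R^{\mathcal O(1)}$ approximates the formula within $R^{-A}$ on $\Omega$.
\end{lemma}

\begin{proof}
For a large enough power of two $N=R^{\mathcal O(1)}$, replacing $uv$ by
$[u]_{-N}^N[v]_{-N}^N$ and $u^{-1/2}$ by $([u]_{1/N}^N)^{-1/2}$ changes nothing on
$\Omega$. Every node is now a globally $R^{\mathcal O(1)}$-Lipschitz function of
its arguments. As the depth is bounded, an error $\delta$ at each node causes a
total error $R^{\mathcal O(1)}\delta$. So it suffices, for any fixed $A'$, to
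approximate each operation within $R^{-A'}$ on the whole space, with depth
$\mathcal O(\log^2R)$, size $\mathcal O(\log^3R)$ and weights $R^{\mathcal O(1)}$.
For the product, rescale Proposition \ref{prop:nn}(a).

For $f(u)=u^{-1/2}$, let $a_0<\dots<a_k$ be the powers of two in $[1/N,N]$. For
$f=\Psi_j$, let them be the integers in $[-b,b]$, where the integer
$b=\mathcal O(\log R)$ is so large that clipping $u$ to $[-b,b]$ changes
$\Psi_j(u)$ by at most $R^{-A'}/2$. In both cases $k=\mathcal O(\log R)$, and
$$
f\big([u]_{a_0}^{a_k}\big)=f(a_0)+\sum_{i=1}^k\Big(f\big([u]_{a_{i-1}}^{a_i}\big)-f(a_{i-1})\Big).
$$
Consider one interval $[a_{i-1},a_i]=[c-\theta,c+\theta]$. On the disc
$|z-c|\le2\theta$, the function $f$ is holomorphic and bounded by
$R^{\mathcal O(1)}$. Indeed, in the first case the disc lies in
$\mathrm{Re}\,z\ge1/(2N)$, and in the second it lies in the strip
$|\mathrm{Im}\,z|\le1$, where $\Psi_j$ is bounded. Cauchy's estimates give
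$$
f\big([u]_{a_{i-1}}^{a_i}\big)=\sum_{l\ge0}c_ly^l,\qquad
y=\frac{[u]_{a_{i-1}}^{a_i}-c}\theta\in[-1,1],\qquad|c_l|\le R^{\mathcal O(1)}2^{-l}.
$$
Keep $\mathcal O(\log R)$ terms. Compute the powers of $y$ one after another with
Proposition \ref{prop:nn}(a), at accuracy $\delta=R^{-\mathcal O(1)}$, clipping
each result to $[-1,1]$. The $l$th power then has error at most $l\delta$.
Carrying $y$ and the partial sum along, we reach accuracy $R^{-A'}/(2k)$ with
bounded width, depth $\mathcal O(\log^2R)$ and weights $R^{\mathcal O(1)}$. Running
the $k$ intervals in parallel gives the required network.
\end{proof}

\end{document}
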